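\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm,geometry}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}
\theoremstyle{definition}
\newtheorem{meth}{Method}
\newtheorem{rmk}{Remark}

\let\hat\widehat
\let\tilde\widetilde
\newcommand{\MM}{\mathbf M}
\newcommand{\UU}{\mathbf U}
\newcommand{\VV}{\mathbf V}
\newcommand{\DD}{\mathbf D}
\newcommand{\AAA}{\mathbf A}
\newcommand{\PP}{\mathbf P}
\newcommand{\QQ}{\mathbf Q}
\newcommand{\II}{\mathbf I}
\newcommand{\TTT}{\boldsymbol\Theta}
\newcommand{\ttt}{\boldsymbol\theta}
\newcommand{\bbb}{\boldsymbol\beta}
\newcommand{\aaa}{\mathbf a}
\newcommand{\xx}{\mathbf x}
\newcommand{\uu}{\mathbf u}
\newcommand{\vv}{\mathbf v}
\newcommand{\gN}{\mathcal N}
\newcommand{\gS}{\mathcal S}
\newcommand{\gT}{\mathcal T}
\newcommand{\pr}{\mathbb P}
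\newcommand{\ex}{\mathbb E}
\newcommand{\av}[1]{\langle #1\rangle}

\title{A Short Proof of Entrywise Consistency for\\ Mixed-data Matrix Completion}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Under a generalized latent factor model, an estimate of a partially observed low-rank matrix that is accurate on average can be made accurate in every entry by refitting the rows and then the columns. Chen and Li proved this, with and without data splitting. We give a short proof of both theorems under their original conditions, which allow a growing rank, sparse sampling and vanishing curvature. One deterministic lemma covers every refitting step, and the only concentration result used is the scalar Bernstein inequality. The proof also lowers the factor $\log^2(np)$ in both error bounds to $\log^{1/2}(np)$.
\end{abstract}

\section{Introduction}

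Large data matrices from recommender systems, surveys and educational tests are seldom complete, and their entries are often binary, ordinal or count-valued. Low-rank structure makes it possible to recover what is missing \citep{candes2009}. For discrete data, the low-rank matrix is usually taken to hold the natural parameters of an exponential family, and bounds on the mean squared error are available for many estimators \citep{davenport2014,gunasekar2014,lafond2015}. A small mean squared error, however, does not rule out a large error in a given entry.

Entrywise bounds came first for linear models \citep[e.g.,][]{abbe2020}. In particular, \citet{chernozhukov2021} combined sample splitting with two least squares steps. For non-linear factor models, \citet{chenli2022}, later published as \citet{chenli2024}, showed that two rounds of estimating equations turn any sufficiently accurate initial estimate into an entrywise consistent one. Related refinements have since been analyzed for pairwise comparisons \citep{li2026}, as a warm start for gradient descent \citep{huang2026}, and for latent distance models \citep{ccz2026}, where a squared logarithmic loss appears again. These works concern other models or particular initial estimators. We know of no shorter proof of the general theorems of Chen and Li.

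The proof in \citet{chenli2022} expands each estimating equation jointly in the unknown parameter and in the error of the estimated covariates. This leads to a cubic inequality involving five quantities: a noise term, a bias term, an information matrix and two third-order remainders. Each is bounded three times, for rows with splitting, for rows without splitting, and for columns. The analysis takes more than thirty lemmas and draws on the matrix Bernstein and matrix Chernoff inequalities.

This paper proves their two main results, Theorems 3 and 4 of \citet{chenli2022}, from three short lemmas. The idea is to change the parameter and the covariates one after the other. The change in the parameter is handled by monotonicity and leaves no remainder. All effects of the covariate error are then dominated by a single average of nonnegative numbers. The resulting lemma is deterministic and serves for rows and columns alike. The two methods differ only in how this average is bounded in the row step.

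Several ingredients are borrowed. The estimators, the order of the argument (initial loadings, rows, columns) and the comparison of the noise term with its value at the true covariates come from \citet{chenli2022}. Locating a root from the sign of a gradient on a sphere, which they also do, is classical \citep{ortega2000}; see \citet{hjort1993} and \citet{kuchibhotla2018} for deterministic treatments of convex M-estimators. Lemma~\ref{lem:init} is a standard bound of the type due to \citet{wedin1972}, and we prove it directly.

Section~\ref{sec:setting} describes the model and Section~\ref{sec:method} recalls the two refinement methods. Section~\ref{sec:theory} states the theorems, and Section~\ref{sec:diss} discusses their scope. Complete proofs are in the appendix.

\section{Matrix Completion with Mixed Data}\label{sec:setting}

\subsection{Notation}

Write $[n]=\{1,\dots,n\}$. For vectors, $\|\cdot\|$, $\|\cdot\|_1$ and $\|\cdot\|_\infty$ are the $\ell_2$, $\ell_1$ and $\ell_\infty$ norms. For matrices, $\|\cdot\|_2$ is the spectral norm, $\|\cdot\|_F$ the Frobenius norm, $\|\cdot\|_{\max}$ the largest absolute entry, and $\|\cdot\|_{2\to\infty}$ the largest $\ell_2$ norm of a row. The rows of $\MM$ indexed by $\gS$ form the submatrix $\MM_\gS$, and $\succeq$ is the positive semidefinite order. Limits are taken as $n,p\to\infty$. We write $a\lesssim b$ for $a=O(b)$, $a\ll b$ for $a=o(b)$, and $a\sim b$ for $a\lesssim b\lesssim a$. Implied constants are non-random and do not depend on row or column indices.

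\subsection{Problem Setup}

Let $\MM^*=(m^*_{ij})$ be a non-random $n\times p$ matrix of rank $r$. In the generalized latent factor model, the responses $y_{ij}$ are independent, with exponential family densities
\[
\exp\big[\phi_j^{-1}\{y\,m^*_{ij}-b_j(m^*_{ij})\}+g_j(y,\phi_j)\big],
\]
where the functions $b_j$ and $g_j$ are fixed and known. Normal, binomial and Poisson responses are examples. We see $y_{ij}$ only if $\omega_{ij}=1$. The indicators $\omega_{ij}$ are Bernoulli$(\pi_{ij})$ variables, independent of each other and of the responses. The smallest and largest $\pi_{ij}$ are denoted by $\pi_{\min}$ and $\pi_{\max}$.

\section{Refined Estimation}\label{sec:method}

Both procedures in this section are due to \citet{chenli2022}. They use a tuning constant $C_2$.

\subsection{Refinement without Data Splitting}

\begin{meth}\label{meth:nosplit}
Start from an estimate $\hat\MM$, which may depend on all the observed data.
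\begin{itemize}
\item[] {\bf Step 1.} Collect the $r$ leading right singular vectors of $\hat\MM$ in $\hat\VV\in\mathbb R^{p\times r}$.
\item[] {\bf Step 2.} Project each row of $\hat\VV$ onto the ball $\{\aaa:\|\aaa\|\le C_2\}$. Call the resulting matrix $\hat\AAA$ and its rows $\hat\aaa_j$.
\item[] {\bf Step 3.} For every row $i$, solve $\sum_j\omega_{ij}\{y_{ij}-b_j'(\hat\aaa_j^T\tilde\ttt_i)\}\hat\aaa_j=\mathbf 0$ for $\tilde\ttt_i$.
\item[] {\bf Step 4.} For every column $j$, solve $\sum_i\omega_{ij}\{y_{ij}-b_j'(\tilde\ttt_i^T\tilde\aaa_j)\}\tilde\ttt_i=\mathbf 0$ for $\tilde\aaa_j$.
\item[] {\bf Output.} The matrix $\tilde\MM$ with entries $\tilde m_{ij}=\tilde\ttt_i^T\tilde\aaa_j$.
\end{itemize}
\end{meth}

\subsection{Refinement with Data Splitting}

\begin{meth}\label{meth:split}
Assign each row to $\gN_1$ or $\gN_2$ by independent fair coin tosses, independently of the data. For $k=1,2$, let $\hat\MM_{\gN_k}$ be an estimate of $\MM^*_{\gN_k}$ computed from the rows in $\gN_k$ alone. Apply Steps 1 and 2 to $\hat\MM_{\gN_1}$, and then Steps 3 and 4 with $i$ restricted to $\gN_2$. This yields $\tilde\MM_{\gN_2}$. Exchanging the two sets yields $\tilde\MM_{\gN_1}$.
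\end{meth}

\section{Theoretical Results}\label{sec:theory}

\subsection{Assumptions and basic quantities}

Let $\MM^*=\UU\DD\VV^T$ be the compact singular value decomposition, with singular values $\sigma_1\ge\dots\ge\sigma_r>0$. The next two assumptions are in force throughout.

\begin{assumption}\label{as:b}
All the $b_j$ equal one function $b$, which is finite and has $b''>0$ on $\mathbb R$.
\end{assumption}

\begin{assumption}\label{as:C}
$\|\VV\|_{2\to\infty}\le C_2$.
\end{assumption}

Put $\rho=\|\MM^*\|_{\max}$, $C_1=\{\|\UU\|_{2\to\infty}\vee(r/n)^{1/2}\}\sigma_1$, and
\[
\kappa_2=\sup_{|x|\le2\rho+1}b''(x),\qquad
\delta_2=\inf_{|x|\le2\rho+1}b''(x),\qquad
\kappa_3=\sup_{|x|\le6C_1C_2}|b'''(x)|.
\]
These are $\kappa_2^*$, $\delta_2^*$ and $\kappa_3^*$ in \citet{chenli2022}. We abbreviate
\[
K=\kappa_2/\delta_2\ge1,\qquad L=\log(np).
\]
Their asymptotic conditions are listed below, with their labels. The non-random number $e_F$ bounds the error of the initial estimate.
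\begin{enumerate}
\item[R1] $\phi_1=\dots=\phi_p=\phi\sim1$.
\item[R2] $\pi_{\min}\sim\pi_{\max}\sim\pi$.
\item[R3] $\|\UU\|_{2\to\infty}\lesssim(r/n)^{1/2}$, $\|\VV\|_{2\to\infty}\lesssim(r/p)^{1/2}$ and $C_2\sim(r/p)^{1/2}$.
\item[R4] $\sigma_r\sim\sigma_1\sim(np)^{1/2}r^\eta$ for a constant $\eta\ge-1$.
\item[R5] $p\pi\gg\kappa_2^4\delta_2^{-6}L^3\max\{r^{(1+2\eta)\vee5},\ \kappa_3^2r^{(3+4\eta)\vee7}\}$.
\item[R6] $n\pi\gg\kappa_2^2\delta_2^{-4}L^2\max\{r^3,\ \kappa_3^2r^5\}$.
\item[R7] $(np)^{-1/2}e_F\ll\kappa_2^{-2}\delta_2^3L^{-2}\min\{r^{-5/2},\ \kappa_3^{-1}r^{-7/2}\}\,\pi^{1/2}$.
\item[R7$'$] The same as R7, without the factor $\pi^{1/2}$.
\end{enumerate}

\subsection{Error bound without data splitting}

\begin{theorem}\label{thm:nosplit}
Suppose that $\pr(\|\hat\MM-\MM^*\|_F\le e_F)\to1$ and that R1--R7 hold. With probability tending to one, each equation in Steps 3 and 4 of Method~\ref{meth:nosplit} has exactly one solution, and
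\[
\|\tilde\MM-\MM^*\|_{\max}\lesssim
K^2r^{5/2}\bigg\{\sqrt{\frac L{p\pi}}+e_F\sqrt{\frac L{np\pi}}\bigg\}+Kr^{3/2}\sqrt{\frac L{n\pi}}.
\]
\end{theorem}

\subsection{Error bound with data splitting}

\begin{theorem}\label{thm:split}
Suppose that $\pr(\|\hat\MM_{\gN_k}-\MM^*_{\gN_k}\|_F\le e_F)\to1$ for $k=1,2$ and that R1--R6 and R7\/$'$ hold. With probability tending to one, each equation in Steps 3 and 4 of Method~\ref{meth:split} has exactly one solution, and
\[
\|\tilde\MM-\MM^*\|_{\max}\lesssim
K^2r^{5/2}\bigg\{\sqrt{\frac L{p\pi}}+\frac{e_F}{\sqrt{np}}\bigg\}+Kr^{3/2}\sqrt{\frac L{n\pi}}.
\]
\end{theorem}

\begin{rmk}
Under the same hypotheses, Theorems 3 and 4 of \citet{chenli2022} give the bound
\[
K^2L^2r^{5/2}\big[\{(n\wedge p)\pi\}^{-1/2}+\bar e\,\big],
\]
where $\bar e=(np\pi)^{-1/2}e_F$ for Method~\ref{meth:nosplit} and $\bar e=(np)^{-1/2}e_F$ for Method~\ref{meth:split}. As $K,r\ge1$, Theorems~\ref{thm:nosplit} and \ref{thm:split} imply this bound with $L^{1/2}$ in place of $L^2$.
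\end{rmk}

\begin{rmk}\label{rmk:growth}
Let $\varepsilon=e_F\sqrt{L/(np\pi)}$ for Method~\ref{meth:nosplit} and $\varepsilon=e_F/\sqrt{np}$ for Method~\ref{meth:split}, and put
\[
\alpha_1=\varepsilon+\sqrt{L/(p\pi)},\qquad \alpha_2=\sqrt{L/(n\pi)}.
\]
Both error bounds then read $K^2r^{5/2}\alpha_1+Kr^{3/2}\alpha_2$. Since $\delta_2\le b''(0)\le\kappa_2$, we have $\delta_2\lesssim1\lesssim\kappa_2$. Hence R5, R6 and R7 (or R7$'$) give
\begin{equation}\label{eq:g1}
(1+\kappa_3)K^2r^{5/2}\alpha_1+Kr^{3/2}\alpha_2\to0,
\end{equation}
and R5 also gives
\begin{equation}\label{eq:g2}
\big(r^{1/2+\eta}+\kappa_3r^{3/2+2\eta}\big)\sqrt{L/(p\pi)}\to0.
\end{equation}
The proofs use R5--R7 and R7$'$ only through \eqref{eq:g1} and \eqref{eq:g2}.
\end{rmk}

For bounded rank, Chen and Li require $p\pi\gg L^3$, $n\pi\gg L^2$ and $\bar e\ll L^{-2}$. The following corollary contains that part of their theorems.

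\begin{corollary}[Bounded rank]\label{cor}
Let $r\sim1$. In either theorem, the conditions after R4 may be replaced by $(n\wedge p)\pi\gg L$ and $\varepsilon\to0$, and the bound becomes
$\|\tilde\MM-\MM^*\|_{\max}\lesssim\sqrt{L/\{(n\wedge p)\pi\}}+\varepsilon$.
\end{corollary}

\section{Discussions}\label{sec:diss}

The proof accounts for the factor $K^2r^{5/2}$. Each regression converts an average error in its covariates into an error in its coefficient at a cost of $Kr$, and forming the final inner product costs $r^{1/2}$. Moreover, $b$ and $\phi$ are used one entry at a time. The theorems therefore hold, by the same proof, for variable-specific $b_j$ and $\phi_j$ with $b_j''(0)\sim\phi_j\sim1$ uniformly in $j$, once the suprema and the infimum defining $\kappa_2$, $\kappa_3$ and $\delta_2$ are also taken over $j$.

We do not claim that the powers of $K$ and $r$ are sharp. We have also not treated the supplementary extensions in \citet{chenli2022} that go beyond R2 and R4 by letting $\pi_{\max}/\pi_{\min}$ or $\sigma_1/\sigma_r$ diverge.

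\appendix

\section{Proof of Theorems~\ref{thm:nosplit} and \ref{thm:split}}

We treat the two methods together. Let $\gS$ be the set of rows used in Step 1 and $\gT$ the set used in Steps 3 and 4. For Method~\ref{meth:nosplit}, $\gS=\gT=[n]$. For Method~\ref{meth:split}, by symmetry it suffices to take $(\gS,\gT)=(\gN_1,\gN_2)$.

\subsection{A common form for Steps 3 and 4}

Set $s=\sigma_r/\sqrt{np}\sim r^\eta$, $\TTT=\UU\DD/(s\sqrt p)$ and $\AAA=\sqrt p\,\VV$, with rows $\ttt_i$ and $\aaa_j$. Then
\[
\MM^*=s\TTT\AAA^T,\qquad \AAA^T\AAA=p\II,\qquad \TTT^T\TTT\succeq n\II,\qquad \|\TTT\|_2^2\lesssim n.
\]
Define
\[
R=\max\{1+\|\TTT\|_{2\to\infty},\ \sqrt p\,C_2,\ s^{-1/2}\},\qquad B=C_1C_2.
\]
By R3 and R4, including $\eta\ge-1$, we have $R\sim\sqrt r$ and $B\gtrsim r^{1+\eta}\ge1$. Also $s\sqrt p\,\|\ttt_i\|\le C_1$, so
\begin{equation}\label{eq:B}
|s\ttt_i^T\aaa|\le B\quad\text{whenever }\|\aaa\|\le\sqrt p\,C_2.
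\end{equation}
In particular, $\rho\le B$.

Let $\PP$ be an orthogonal matrix minimizing $\|\hat\VV\PP-\VV\|_F$. From now on, $\hat\aaa_j$, $\tilde\aaa_j$ and $\tilde\ttt_i$ stand for $\sqrt p\,\PP^T\hat\aaa_j$, $\sqrt p\,\PP^T\tilde\aaa_j$ and $\PP^T\tilde\ttt_i/(s\sqrt p)$, and $\hat\AAA$ is changed accordingly. This invertible change of variables does not affect existence or uniqueness of solutions. It gives $\|\hat\aaa_j\|\le\sqrt p\,C_2$ and $\tilde m_{ij}=s\tilde\ttt_i^T\tilde\aaa_j$.

Write $y_{ij}=b'(m^*_{ij})+\kappa_2z_{ij}$. Each equation in Steps 3 and 4 is a regression with true covariates $\xx_k$, working covariates $\hat\xx_k$ and true coefficient $\bbb$, as follows.
\begin{center}
\begin{tabular}{l|cccccc}
\hline
 & range of $k$ & $(\omega_k,y_k,z_k)$ taken at & $\xx_k$ & $\hat\xx_k$ & $\bbb$ & $N$\\
\hline
Row $i\in\gT$ & $[p]$ & entry $(i,k)$ & $\aaa_k$ & $\hat\aaa_k$ & $\ttt_i$ & $p\pi$\\
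Column $j\in[p]$ & $\gT$ & entry $(k,j)$ & $\ttt_k$ & $\tilde\ttt_k$ & $\aaa_j$ & $n\pi$\\
\hline
\end{tabular}
\end{center}
With the notation $\av{f}=N^{-1}\sum_k\omega_kf_k$, the equation to be solved for $\tilde\bbb$ is
\begin{equation}\label{eq:reg}
\av{\{y-b'(s\hat\xx^T\tilde\bbb)\}\hat\xx}=\mathbf 0.
\end{equation}
We measure the covariate error by the single number
\[
\Delta=\av{(1+|z|)h(d)},\qquad\text{where}\quad d_k=s\|\hat\xx_k-\xx_k\|,\quad h(d)=d+(\kappa_3R/\kappa_2)d^2.
\]
Note that $h(d)\lesssim d+\kappa_3\sqrt r\,d^2$.

\subsection{Error analysis for the initial loadings}

\begin{lem}\label{lem:init}
If $\TTT_\gS^T\TTT_\gS\succeq(n/4)\II$ and $\|\hat\MM_\gS-\MM^*_\gS\|_F\le e_F$, then $s^2\|\hat\AAA-\AAA\|_F^2\le32e_F^2/n$.
\end{lem}

\begin{proof}
Let $\QQ=\II-\hat\VV\hat\VV^T$. The truncated singular value decomposition is a best rank-$r$ approximation in Frobenius norm \citep{eckart1936}, so $\|\hat\MM_\gS\QQ\|_F\le e_F$. Since $\MM^*_\gS=s\sqrt p\,\TTT_\gS\VV^T$,
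\[
\tfrac12s\sqrt{np}\,\|\VV^T\QQ\|_F\le\|\MM^*_\gS\QQ\|_F\le2e_F.
\]
If $c_1,\dots,c_r\in[0,1]$ are the singular values of $\hat\VV^T\VV$, then
\[
\|\hat\VV\PP-\VV\|_F^2=2\sum_l(1-c_l)\le2\sum_l(1-c_l^2)=2\|\VV^T\QQ\|_F^2\le\frac{32e_F^2}{s^2np}.
\]
The projection in Step 2 commutes with $\PP$, is non-expansive, and fixes $\VV$ by Assumption~\ref{as:C}. Thus $\|\hat\AAA-\AAA\|_F^2\le p\|\hat\VV\PP-\VV\|_F^2$.
\end{proof}

\subsection{A non-probabilistic bound for one regression}

In either kind of regression, put $m_k=s\xx_k^T\bbb$ and $\hat m_k=s\hat\xx_k^T\bbb$. By construction, $\|\xx_k\|\le R$, $\|\bbb\|\le R$, $|m_k|\le\rho\le B$ and $y_k=b'(m_k)+\kappa_2z_k$.

\begin{lem}\label{lem:reg}
Suppose that $\|\hat\xx_k\|\le R$ and $|\hat m_k|\le2B$ for all $k$, and that for some $\lambda,\gamma>0$,
\[
\av{\xx\xx^T}\succeq2\lambda\II,\qquad \|\av{z\xx}\|\le R^2\gamma,\qquad \Delta\le\gamma.
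\]
Let $\tau=3KR^2\gamma/\lambda$. If $R\tau\le1\wedge B$, then \eqref{eq:reg} has exactly one solution, and $s\|\tilde\bbb-\bbb\|\le\tau$.
\end{lem}

\begin{proof}
We have $|\hat m_k-m_k|\le Rd_k$ and, because $s^{-1}\le R^2$, also $\|\hat\xx_k-\xx_k\|\le R^2d_k$. Therefore
\[
\|\av{\hat\xx\hat\xx^T}-\av{\xx\xx^T}\|_2\le2R\av{\|\hat\xx-\xx\|}\le2R^3\gamma\le\lambda,
\]
where the last step uses $R\tau\le1$. So $\av{\hat\xx\hat\xx^T}\succeq\lambda\II$, and
\[
F(\uu)=\av{b(\hat m+\hat\xx^T\uu)-y\,\hat\xx^T\uu}
\]
is strictly convex on $\mathbb R^r$. Equation \eqref{eq:reg} says that $\nabla F(\uu)=\mathbf 0$ at $\uu=s(\tilde\bbb-\bbb)$, so it has at most one solution. It remains to show that $\uu^T\nabla F(\uu)>0$ whenever $\|\uu\|=\tau$. The minimum of $F$ over the ball $\|\uu\|\le\tau$ is then attained in the interior, where the gradient must vanish.

Fix such a $\uu$ and put $t_k=\hat\xx_k^T\uu$, so that $|t_k|\le R\tau\le1\wedge B$. We split the derivative as
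\begin{equation}\label{eq:key}
\uu^T\nabla F(\uu)=\av{t\{b'(m+t)-b'(m)\}}+\av{t\{b'(\hat m+t)-b'(m+t)\}}-\kappa_2\av{zt}.
\end{equation}
Both $m_k$ and $m_k+t_k$ lie in $[-\rho-1,\rho+1]$, where $\delta_2\le b''\le\kappa_2$. Hence the first term is at least $\delta_2\av{t^2}\ge\delta_2\lambda\tau^2$.

For the second term, expand $b'$ at $m_k+t_k$. Both arguments lie in $[-3B,3B]$, where $|b'''|\le\kappa_3$, so
\[
|b'(\hat m_k+t_k)-b'(m_k+t_k)|\le\kappa_2Rd_k+\kappa_3R^2d_k^2=\kappa_2R\,h(d_k).
\]
The second term is thus at least $-\kappa_2R^2\tau\av{h(d)}$.

For the third term, writing $\hat\xx=\xx+(\hat\xx-\xx)$ gives $|\av{zt}|\le R^2\tau\{\gamma+\av{|z|d}\}$. Since $\av{h(d)}+\av{|z|d}\le\Delta\le\gamma$, we conclude from \eqref{eq:key} that
\[
\uu^T\nabla F(\uu)\ge\delta_2\lambda\tau^2-2\kappa_2R^2\gamma\tau=\kappa_2R^2\gamma\tau>0.\qedhere
\]
\end{proof}

\subsection{Probabilistic analysis}

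We use Bernstein's inequality in the following form \citep[Theorem 2.10]{boucheron2013}. Let $\xi_k$ be independent, with $\ex|\xi_k|^q\le\nu\,q!\,C^q$ for all integers $q\ge1$. For non-random weights $\vv=(v_k)$ and $t>0$, with probability at least $1-2\exp(-t)$,
\begin{equation}\label{eq:bern}
\Big|\sum_kv_k(\xi_k-\ex\xi_k)\Big|\le2C\|\vv\|\sqrt{\nu t}+C\|\vv\|_\infty t.
\end{equation}
As $|\ex\xi_k|\le C\nu$ and $\|\vv\|^2\le\|\vv\|_1\|\vv\|_\infty$, this implies
\begin{equation}\label{eq:pos}
\sum_kv_k\xi_k\le2C\big(\nu\|\vv\|_1+t\|\vv\|_\infty\big).
\end{equation}

\begin{lem}\label{lem:prob}
There is a constant $\lambda>0$ such that the following hold simultaneously, with probability tending to one.
\begin{enumerate}
\item[(a)] $\TTT_\gS^T\TTT_\gS\succeq(n/4)\II$ and $\TTT_\gT^T\TTT_\gT\succeq(n/4)\II$.
\item[(b)] In every row and column regression,
\[
\av{\xx\xx^T}\succeq2\lambda\II,\qquad\|\av{z\xx}\|\lesssim\sqrt{rL/N},\qquad\av{1+|z|}\lesssim1,\qquad\max_k\omega_k(1+|z_k|)\lesssim L.
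\]
\item[(c)] For Method~\ref{meth:split}, in every row regression,
\[
\Delta\lesssim\frac1p\sum_{k=1}^ph(d_k)+\frac L{p\pi}\max_kh(d_k).
\]
\end{enumerate}
\end{lem}

\begin{proof}
Choose a constant $c>0$ with $c\le\kappa_2/\phi$. For $\mu=\pm c\phi/\kappa_2\in[-1,1]$, the form of the density gives
\[
\log\ex\exp(\pm cz_{ij})=\phi^{-1}\{b(m^*_{ij}+\mu)-b(m^*_{ij})-\mu b'(m^*_{ij})\}\le\frac{\kappa_2\mu^2}{2\phi}\le\frac c2.
\]
Hence $\ex(1+|z_{ij}|)^q\le2\exp(3c/2)\,q!\,c^{-q}$. So each of $\omega_{ij}$, $\omega_{ij}z_{ij}$ and $\omega_{ij}(1+|z_{ij}|)$ meets the moment condition with $\nu=\pi$ and a constant $C$. We take $t=3L$ throughout. There will be $O((n+p)r^2+np)=O(n^2p^2)$ applications of \eqref{eq:bern}, so the total failure probability is $O(1/(np))$.

Condition on the split, if there is one. In each regression, the coordinates $x_{kl}$ of the true covariates are then non-random, with $|x_{kl}|\lesssim\sqrt r$ and $\sum_kx_{kl}^2\lesssim N/\pi$. Also $N\gg r^3L$ by \eqref{eq:g1}. Apply \eqref{eq:bern} with $\xi_k=\omega_k$ and $v_k=x_{kl}x_{kl'}$, and bound the spectral norm by $r$ times the largest entry:
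\begin{equation}\label{eq:gram}
\Big\|\sum_k(\omega_k-\ex\omega_k)\xx_k\xx_k^T\Big\|_2\lesssim r\big(\sqrt{rNL}+rL\big)\ll N.
\end{equation}

Part (a) is trivial for Method~\ref{meth:nosplit}. For Method~\ref{meth:split}, repeat this computation without conditioning, using all $n$ vectors $\ttt_i$, the coin tosses in place of the $\omega_k$, $\nu=1$ and $N=n$. It shows that both matrices in (a) are within $o(n)$ of $\TTT^T\TTT/2\succeq(n/2)\II$, which proves (a).

Given a split satisfying (a), every regression has $\ex\av{\xx\xx^T}\succeq\{\pi_{\min}/(4\pi)\}\II$. The first claim in (b) now follows from \eqref{eq:gram} and R2. For the second, use \eqref{eq:bern} with the centered variables $\xi_k=\omega_kz_k$ and $v_k=x_{kl}$. Each of the $r$ coordinates of $N\av{z\xx}$ is then $O(\sqrt{NL}+\sqrt rL)=O(\sqrt{NL})$.

The remaining claims are \eqref{eq:pos} with $\xi_k=\omega_k(1+|z_k|)$. For the last two in (b), take $\vv$ to be the all-ones vector or a coordinate vector. For (c), take $v_k=h(d_k)$. These weights depend only on the rows in $\gN_1$, on which we may condition, while the $\xi_k$ come from a row in $\gN_2$.
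\end{proof}

\subsection{Proof of the theorems}

\begin{proof}[Proof of Theorems~\ref{thm:nosplit} and \ref{thm:split}]
Work on the event where the conclusions of Lemma~\ref{lem:prob} hold and $\|\hat\MM_\gS-\MM^*_\gS\|_F\le e_F$. Its probability tends to one. Recall $\varepsilon$, $\alpha_1$ and $\alpha_2$ from Remark~\ref{rmk:growth}, and let $n$ and $p$ be large.

\medskip\noindent{\bf Rows.}
Lemma~\ref{lem:init} gives $\sum_kd_k^2\lesssim e_F^2/n$, and \eqref{eq:g1} gives $h(\varepsilon)\lesssim\varepsilon$. We claim that $\Delta\lesssim\alpha_1$ in every row regression.

For Method~\ref{meth:nosplit}, Lemma~\ref{lem:prob}(b) yields
\[
\av{(1+|z|)d^2}\lesssim\frac L{p\pi}\sum_kd_k^2\lesssim\varepsilon^2.
\]
Since $\av{1+|z|}\lesssim1$, the Cauchy--Schwarz inequality gives $\av{(1+|z|)d}\lesssim\varepsilon$. Thus $\Delta\lesssim h(\varepsilon)\lesssim\alpha_1$.

For Method~\ref{meth:split}, $p^{-1}\sum_kd_k^2\lesssim\varepsilon^2$, so $p^{-1}\sum_kh(d_k)\lesssim h(\varepsilon)$, again by Cauchy--Schwarz. Also $d_k\le2sR\lesssim r^{1/2+\eta}$. By Lemma~\ref{lem:prob}(c) and \eqref{eq:g2},
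\[
\Delta\lesssim h(\varepsilon)+\frac L{p\pi}\big(r^{1/2+\eta}+\kappa_3r^{3/2+2\eta}\big)\lesssim\alpha_1.
\]

Now apply Lemma~\ref{lem:reg} with $\gamma$ a large constant multiple of $\alpha_1$. Its three displayed conditions follow from Lemma~\ref{lem:prob}(b) and the claim. We have $\|\hat\aaa_k\|\le R$, and $|\hat m_k|\le B$ by \eqref{eq:B}. The radius is $\tau_1\sim Kr\alpha_1$, and $R\tau_1\le1\wedge B$ because $R\tau_1\to0$ by \eqref{eq:g1} while $B\gtrsim1$. So every equation in Step 3 has exactly one solution, and
\[
\max_{i\in\gT}s\|\tilde\ttt_i-\ttt_i\|\le\tau_1.
\]

\medskip\noindent{\bf Columns.}
In every column regression we now have $d_k\le\tau_1$. By \eqref{eq:g1}, $R^2\tau_1\to0$ and $\kappa_3R\tau_1\to0$. Therefore
\[
\|\tilde\ttt_k\|\le\|\ttt_k\|+R^2\tau_1\le R,\qquad
|\hat m_k|\le\rho+R\tau_1\le2B,\qquad
\Delta\le h(\tau_1)\av{1+|z|}\lesssim\tau_1.
\]
Using Lemma~\ref{lem:prob}(b) again, apply Lemma~\ref{lem:reg} with $\gamma$ a large constant multiple of $\tau_1+\alpha_2$. The radius is $\tau_2\sim K^2r^2\alpha_1+Kr\alpha_2$, and $R\tau_2\to0$ by \eqref{eq:g1}. So every equation in Step 4 has exactly one solution, and $\max_js\|\tilde\aaa_j-\aaa_j\|\le\tau_2$.

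\medskip\noindent{\bf Entries.}
For all $i\in\gT$ and $j\in[p]$,
\begin{align*}
|\tilde m_{ij}-m^*_{ij}|&\le s\|\tilde\ttt_i-\ttt_i\|\,\|\aaa_j\|+s\|\tilde\ttt_i\|\,\|\tilde\aaa_j-\aaa_j\|\\
&\le R(\tau_1+\tau_2)\lesssim K^2r^{5/2}\alpha_1+Kr^{3/2}\alpha_2.
\end{align*}
This is the bound stated in both theorems.
\end{proof}

\section{Proof of Corollary~\ref{cor}}

If $r\sim1$, then R3 and R4 give $\rho\le C_1C_2\lesssim1$. The function $b$ is smooth with $b''>0$, so $K\sim1$ and $\kappa_3\lesssim1$. Conditions \eqref{eq:g1} and \eqref{eq:g2} then reduce to $(n\wedge p)\pi\gg L$ and $\varepsilon\to0$, and the bound just proved is of order $\alpha_1+\alpha_2$.\qed

\end{document}
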